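\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Newton's method with the Armijo rule can take exponentially\\ many steps to scale a positive matrix or tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed choice of the Armijo parameters, with first trial step $1$, we construct a positive $m\times m$ matrix and prescribed row and column sums, of polynomial bit size, on which Newton's method needs $2^{m/4}$ steps to reach accuracy $1/10$. On the same data Sinkhorn's algorithm reaches accuracy $\varepsilon$ in a number of steps polynomial in $m$ and $\log(1/\varepsilon)$. For tensors with a fixed number $d\ge3$ of modes we obtain a lower bound $2^{\Omega(m^{1/5})}$ with all prescribed slice sums equal to $1$.
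\end{abstract}

\section{Introduction}

Let $d\ge2$ and $\an{m}=\{1,\ldots,m\}$. We call $\bi=(i_1,\ldots,i_d)\in\an{m}^d$ a \emph{position}. The $(k,j)$-slice of a tensor $\cA=[a_\bi]$ consists of the entries with $i_k=j$, and $|\cA|$ denotes the sum of all entries. Let $\cB=[b_\bi]$ be a positive tensor, and let $\s_1,\ldots,\s_d\in\R^m$ be positive vectors with a common coordinate sum $S$. Denote by $\bL$ the space of tensors $\delta$ of the form $\delta_\bi=y_{1,i_1}+\cdots+y_{d,i_d}$. It has dimension $d(m-1)+1$ and contains the all-ones tensor $\1$. The \emph{scalings} of $\cB$ are the tensors $[b_\bi e^{\delta_\bi}]$, $\delta\in\bL$. Exactly one scaling $\cA^*$ has $(k,j)$-slice sum $s_{k,j}$ for all $k,j$; see \cite{Sin,FL,Fri}. We measure the error of a nonzero nonnegative tensor by
\[
\err(\cA)=\max_{k,j}\Big|\frac1{|\cA|}\sum_{i_k=j}a_\bi-\frac{s_{k,j}}S\Big|.
\]

On $\bL$ put $f(\delta)=\sum b_\bi e^{\delta_\bi}$ and $s(\delta)=\sum_k\s_k^\top\y_k$. The tensor $\cA^*$ is obtained, up to a scalar factor, from either of the problems
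\[
\text{(P0)}\quad\min\{f(\delta):\delta\in\bL,\ s(\delta)=0\},\qquad
\text{(P1)}\quad\min\{f(\delta)-s(\delta):\delta\in\bL\}.
\]
Problem (P0) is the strictly convex problem of Friedland \cite{Fri}, after a linear change of variables which does not affect Newton's method. In \cite[\S3]{Fri} he recommends solving it by Newton's method, for instance with the Armijo rule, and he expects a variant of this method to beat Sinkhorn's alternate normalization of rows and columns already for matrices. The Newton direction of (P1) is the one used in entropic optimal transport \cite{BCLW}.

We recall the method. Fix $\beta,c\in(0,1)$ and start at $\cA_0=\cB$. Given the current scaling $\cA=\cA_j$, let $Z\in\bL$ be the unique solution of
\begin{equation}\label{Z}
\sum_\bi a_\bi Z_\bi\delta_\bi=s(\delta)\quad\text{for all }\delta\in\bL.
\end{equation}
The Newton direction is
\begin{equation}\label{dir}
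\Delta=\mu Z-\1,\qquad \mu=S/s(Z)\text{ for (P0)},\qquad\mu=1\text{ for (P1)}.
\end{equation}
In both cases the derivative of the objective along $\Delta$ is $-Q$, where $Q=\sum a_\bi\Delta_\bi^2$. With $\psi(u)=e^u-1-u$, the Armijo condition for a step of length $t$ therefore reads
\begin{equation}\label{armijo}
\sum_\bi a_\bi\psi(t\Delta_\bi)\le(1-c)\,tQ.
\end{equation}
One takes the largest $t\in\{1,\beta,\beta^2,\ldots\}$ satisfying (\ref{armijo}) and sets $\cA_{j+1}=[a_\bi e^{t\Delta_\bi}]$. We call $\cA_0,\cA_1,\ldots$ the \emph{Newton iterates}. All arithmetic is exact, and constants in $O(\cdot)$ depend only on $\beta,c,d$.

We show that in the worst case this method is exponentially slower than Sinkhorn's algorithm.

\begin{theo}\label{mat}
Fix $\beta,c\in(0,1)$. For every sufficiently large $m\equiv2\pmod4$ there exist a positive $m\times m$ matrix $\cB$ and positive vectors $\s_1,\s_2$ with equal sums, all having rational entries of $O(m^5)$ bits, with the following properties.
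\begin{enumerate}
\item For both (P0) and (P1), the Newton iterates satisfy $\err(\cA_j)>1/10$ for all $j\le2^{m/4}$.
\item For every $\varepsilon\in(0,1)$, Sinkhorn's algorithm started at $\cB$ finds every entry of $\cA^*$ within a factor $e^{\pm\varepsilon}$ in $O(m^9(m^5+\log(1/\varepsilon)))$ iterations.
\end{enumerate}
\end{theo}

The prescribed sums in Theorem \ref{mat} have very different sizes. With three modes this is unnecessary.

\begin{theo}\label{ten}
Fix $d\ge3$ and $\beta,c\in(0,1)$, and prescribe all slice sums to be $1$. There is $\gamma>0$ such that for every sufficiently large $m$ some positive $d$-mode $m\times\cdots\times m$ tensor $\cB$, with rational entries of $O(m)$ bits, has the following property. For both (P0) and (P1), the Newton iterates satisfy $\err(\cA_j)>1/10$ for all $j\le2^{\gamma m^{1/5}}$.
\end{theo}

The next elementary bound shows that Theorem \ref{ten} fails for $d=2$, and that the sums in Theorem \ref{mat} cannot be integers of polynomial size.

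\begin{prop}\label{upper}
Let $\cB$ be a positive matrix, let $\s_1,\s_2$ be positive integer vectors with common sum $S$, and let $\varepsilon\in(0,1)$. Then the Newton iterates for (P0) satisfy $\err(\cA_j)\le\varepsilon$ for some $j=O(S\varepsilon^{-2}\log(|\cB|/\min b_\bi))$.
\end{prop}

The closest earlier work is that of Karimireddy, Stich and Jaggi \cite{KSJ}. For sums of exponentials they bound the number of damped Newton steps by an exponential of the diameter of a level set. They also give a function of two variables on which a single Newton step with exact line search is exponentially short \cite[\S6]{KSJ}. Our steps are short for the same reason: a nearly flat direction dominates $\Delta$. The difficulty is to recreate such a direction exponentially many times.

Other known lower bounds concern methods with steps of bounded size. Franks and Reichenbach \cite{FR} show that these need exponentially many steps on some $3$-mode tensors, at accuracy $\exp(-Cm^2\log m)$ in the objective. For matrices, He \cite{He} obtains $\Omega(m)$ steps at accuracy $m^{-2}$. Such arguments bound the distance to the solution, so they do not apply to the method above, whose steps are unbounded. Moreover, for matrices this distance is polynomial in the input size, and box-constrained Newton methods run in polynomial time \cite{CMTV,ALOW}. We know of no superpolynomial lower bound in the literature for Newton's method with a line search on matrix scaling.

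In \S\ref{counter} we construct a counter with exponentially many states. Its recursive form is in the tradition of Klee--Minty \cite{KM} and Zadeh \cite{Zad}, and widely separated scales were used against interior point methods in \cite{ABGJ}. An additional obstacle here is that a long Newton step amplifies errors, so a counter with polynomial precision has to correct itself. In \S\ref{proofs} we place the counter in very small entries of $\cB$. There it dictates every step length, while the large entries hardly move.

\section{A self-correcting counter}\label{counter}

Throughout, $n$ is sufficiently large in terms of $\beta,c,d$. Let $\kappa$ be the largest power of $\beta$ not exceeding $2^{-9n^2}$, and put
\[
N=4n,\qquad \ell=120n^3,\qquad r=2\ell+\log2,\qquad \Lambda=\lceil300/(1-\beta)\rceil\,n\ell .
\]
For $0\le k\le n$ let
\[
L_k=\Lambda-13k\ell,\qquad P_k=L_k-12\ell,\qquad H_k=P_k+\frac{P_k(11\ell-\log2)}{2(P_k-\ell)}.
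\]
Then $P_k+5\ell\le H_k\le P_k+6\ell$, and $P_{k-1}-\ell=L_k$ for $k\ge1$.

The \emph{nodes} are $0,1,\ldots,N$. Level $k\in\an n$ consists of three \emph{leaders} $A_k=4k-3$, $B_k=4k-2$, $C_k=4k-1$ and a \emph{follower} $D_k=4k$. Put $A_0=D_0=0$. Each $v\in\an N$ has a sign $\sigma_v$, associated nodes $v',v'',v^*<v$, and four parameters:
\[
\begin{array}{l|c|ccc|cccc}
v&\sigma_v&v'&v''&v^*&q&P&H&L\\\hline
\text{leader of level }k+1&+1&D_k&A_k&A_k&\ell&P_k&H_k&L_k\\
\text{follower }D_k&-1&B_k&C_k&B_k&r&H_k&L_k&L_k
\end{array}
\]
For $x\in\R^N$, with $x_0=0$, define the \emph{gap} and the \emph{opening} of $v$ by
\[
g_v=\sigma_v(x_{v'}-x_v),\qquad z_v=\sigma_v(x_{v'}-x_{v''}).
\]
For the leaders of level $1$ we set instead $z_v=L_0$. The gaps are linear coordinates on $\R^N$, and the other openings are expressed by gaps of smaller nodes:
\begin{equation}\label{open}
z_{D_k}=g_{B_k}-g_{C_k},\qquad z_v=g_{D_k}+g_{A_k}-g_{B_k}\ \text{ for a leader $v$ of level $k+1\ge2$}.
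\end{equation}

Let $\varphi=(q-1)/L$ and $\rho=P/(H-P)$. The \emph{weights} of $v$ are the following functions of $(g,z)=(g_v,z_v)$:
\begin{equation}\label{weights}
\begin{aligned}
w_1&=\kappa^{v^*}(1-\varphi)\,e^{q-g},&\qquad w_2&=\kappa^v(P-q)^{-1}e^{g-P},\\
w_3&=\kappa^{v^*}(1-\varphi)\rho\,e^{q+g-z},& w_4&=\kappa^{v^*}\varphi\,e^{q-g+z-L}.
\end{aligned}
\end{equation}
For the leaders of level $1$ we omit $w_3$ and $w_4$, that is, we set them to $0$. As functions of $x$, the weights $w_1,w_2$ are multiples of $e^{\pm\sigma_v(x_v-x_{v'})}$, and $w_3,w_4$ are multiples of $e^{\mp\sigma_v(x_v-x_{v''})}$. Put $W=w_1+w_2+w_3+w_4$ and
\begin{equation}\label{Phi}
\Phi_v(g,z,z^+,t)=g+\frac{(w_3+w_4)(z^+-z)-t}{W}.
\end{equation}
We will see in \S\ref{proofs} that $\Phi_v$ approximates the gap of $v$ after a Newton step of rescaled length $t$ which changes the opening from $z$ to $z^+$.

Define words in the alphabet $\an N$ by
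\[
\Omega_{n+1}=\text{the empty word},\qquad \Omega_k=C_k\,\Omega_{k+1}\,D_k\,B_k\,\Omega_{k+1}\,A_k .
\]
Write $\Omega_1=u_0u_1\ldots u_{T-1}$, where $T=4(2^n-1)$, and put $t_j=\kappa^{u_j}$. The \emph{ideal} gap vectors $\hat g^0,\ldots,\hat g^T$ are defined as follows. In $\hat g^0$ the leaders of level $1$ have gap $P_0$, and all other gaps are $0$. Step $j$ reads the letter $u_j$ and makes these changes.
\begin{itemize}
\item The gap of the node $u_j$ is set to its parameter $q$.
\item The letter $C_k$ sets the gap of $D_k$ to $H_k$, and the letter $B_k$ sets it to $0$.
\item For $k<n$, the letters $C_k$ and $B_k$ set the gaps of the three leaders of level $k+1$ to $P_k$, and the letter $A_k$ sets them to $0$.
\end{itemize}
Let $\hat z^j$ be the corresponding openings. Outside the copies of $\Omega_k$, the leaders of level $k$ have equal gaps and $D_k$ has gap $0$, so both expressions in (\ref{open}) vanish. At the start of each copy these three gaps equal $P_{k-1}$, and during it each drops once, by $L_k$. Hence, during a copy of $\Omega_k$, the pair $(\hat g_v,\hat z_v)$ of a leader $v$ of level $k+1$ runs through the cycle
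\begin{equation}\label{cyc1}
(0,0)\xrightarrow{C_k}(P,H)\xrightarrow{v}(q,H)\xrightarrow{D_k}(q,r)\xrightarrow{B_k}(P,L)\xrightarrow{v}(q,L)\xrightarrow{A_k}(0,0).
\end{equation}
The pair of the follower $v=D_k$, for which $H=L$, runs through
\begin{equation}\label{cyc2}
(0,0)\xrightarrow{C_k}(P,L)\xrightarrow{v}(q,L)\xrightarrow{B_k}(0,0).
\end{equation}
A leader of level $1$ makes only the transition $(P,L)\to(q,L)$. All other steps leave the pair of $v$ unchanged, and we call them \emph{idle} for $v$. A step $(q,L)\to(0,0)$ is \emph{closing} for $v$. Its letter is $v^*$.

\begin{lemma}\label{ideal}
Let $v\in\an N$. Within distance $1$ of each ideal pair of $v$ we have $e^{-\ell}\le W\le e^{3\ell}$. For $j<T$, the following hold at the point $(\hat g_v^j,\hat z_v^j,\hat z_v^{j+1},t_j)$.
\begin{enumerate}
\item $\Phi_v=\hat g_v^{j+1}+O(\Lambda\kappa)$ and $t_j/W\le\Lambda$.
\item If step $j$ is idle for $v$, then $t_j/W=O(\Lambda\kappa)$.
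\item If step $j$ is closing for $v$, then $\partial\Phi_v/\partial g=O(\Lambda\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\kappa^N\ge e^{-25n^3}$ and $\Lambda=O(n^4)$. So the factors in front of the exponentials in (\ref{weights}) lie between $e^{-\ell/4}$ and $e^{\ell/4}$. The exponents at the ideal pairs are as follows. The last two rows concern leaders only.
\[
\begin{array}{l|cccc|l}
(g,z)&w_1&w_2&w_3&w_4&\text{main weights}\\\hline
(0,0)&q&-P&q&q-L&w_1,w_3\\
(P,z),\ z\in\{H,L\}&q-P&0&q+P-z&q-P+z-L&w_2\\
(q,L)&0&q-P&2q-L&0&w_1,w_4\\
(q,H)&0&q-P&2q-H&H-L&w_1\\
(q,r)&0&q-P&-\log2&r-L&w_1,w_3
\end{array}
\]
In each row the largest exponent lies in $[0,r]$, and the weights other than the main ones have exponents at most $-3\ell$. This gives the bounds on $W$, and shows that these other weights are at most $e^{-2\ell}W$.

Next we estimate $t_j/W$. At $(0,0)$ it is at most $e^{-3\ell/4}\le\kappa$. When the gap is $P$, we have $W\ge w_2=\kappa^v/(P-q)$, and by the form of $\Omega_k$ all letters read before $v$ are greater than $v$. When the gap is $q$, we have $W\ge\kappa^{v^*}/2$, and the letter read is greater than $v^*$ unless the step is closing. Thus $t_j/W=O(\Lambda\kappa)$, with two exceptions. If $u_j=v$ then $t_j/w_2=P-q$, and in a closing step $t_j/(w_1+w_4)=1$. This proves \emph{2} and the inequality in \emph{1}.

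It follows that keeping only the main weights changes $\Phi_v$ and $\partial\Phi_v/\partial g$ by $O(\Lambda e^{-2\ell})=O(\Lambda\kappa)$. We do so, and we also drop $t_j/W$ outside the two exceptional cases. Then every transition becomes exact.
\begin{itemize}
\item In an idle step $z^+=z$, and in the step $(q,H)\to(q,r)$ only $w_1$ is left. In both cases the gap is unchanged.
\item From $(0,0)$ the new gap is $H\rho/(1+\rho)=P$.
\item If $u_j=v$, the new gap is $P-(P-q)=q$.
\item At $(q,r)$ we have $q=\ell$ and $w_3/w_1=\rho/2=(P-\ell)/(11\ell-\log2)$. The opening grows by $L-r=(P-\ell)+(11\ell-\log2)$. So the gap grows by $P-\ell$ and becomes $P$.
\item In a closing step, the new gap as a function of $g$ is $g-\varphi L-e^{g-q}$. At $g=q$ both this function and its derivative vanish.
\end{itemize}
This proves \emph{1} and \emph{3}.
\end{proof}

By part \emph{3}, a closing step erases the error of a node to first order. Hence errors are amplified once per node, rather than once per step.

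\begin{lemma}\label{stable}
Let $J\le T$, and let $g^0,\ldots,g^J$ be gap vectors with openings $z^0,\ldots,z^J$. Assume that $g^0=\hat g^0$ and
\begin{equation}\label{pseudo}
|g_v^{j+1}-\Phi_v(g_v^j,z_v^j,z_v^{j+1},t_j)|\le\kappa\qquad(v\in\an N)
\end{equation}
for all $j<J$. Then $\|g^j-\hat g^j\|_\infty\le2^{-n^2}$ for all $j\le J$.
\end{lemma}

\begin{proof}
Put $\varepsilon_v=4^{nv}\kappa$ for $0\le v\le N$. Then $\kappa\le\varepsilon_v\le2^{-n^2}$, and $\varepsilon_v^2\le\varepsilon_{v-1}$ for $v\ge1$. We show by induction on $v$ that $\eta_j:=|g_v^j-\hat g_v^j|\le\varepsilon_v$ for all $j\le J$. By (\ref{open}) and the induction hypothesis, $|z_v^j-\hat z_v^j|\le3\varepsilon_{v-1}$ for all $j\le J$.

Within distance $1$ of $(\hat g_v^j,\hat z_v^j,\hat z_v^{j+1})$, the ratios $w_i/W$ and their first two derivatives are $O(1)$. There $t_j/W$ and its first two derivatives are $O(\Lambda)$, and so is $z^+-z$. Hence the first and second derivatives of $\Phi_v$ in $(g,z,z^+)$ are $O(\Lambda)$.

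Now use induction on $j$, starting from $\eta_0=0$. If $\eta_j\le\varepsilon_v$, then Lemma \ref{ideal} gives
\[
\eta_{j+1}\le
\begin{cases}
\eta_j+O(\Lambda\varepsilon_{v-1})&\text{in an idle step},\\
O(\Lambda\eta_j^2+\Lambda\varepsilon_{v-1})=O(\Lambda\varepsilon_{v-1})&\text{in a closing step},\\
O(\Lambda\eta_j+\Lambda\varepsilon_{v-1})&\text{in any other step}.
\end{cases}
\]
The first line follows from $|\Phi_v-g|\le|z^+-z|+t_j/W$, and the other two from Taylor's formula. By (\ref{cyc1}) and (\ref{cyc2}), at most five steps of the third kind have occurred since the last closing step, or since the start if there was none. There are at most $T$ idle steps. Therefore $\eta_{j+1}=O(T\Lambda^6\varepsilon_{v-1})$, which is at most $4^n\varepsilon_{v-1}=\varepsilon_v$ for large $n$.
\end{proof}

\section{Proof of the main theorems}\label{proofs}

We first observe that at every scaling $\cA$, for both problems,
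\begin{equation}\label{Qerr}
Q\ge|\cA|\err(\cA)^2/4.
\end{equation}
Indeed, by (\ref{Z}) and (\ref{dir}) the tensor $[a_\bi(1+\Delta_\bi)]$ has slice sums $\mu s_{k,j}$. Also $\sum a_\bi|\Delta_\bi|\le(|\cA|Q)^{1/2}$. So the slice sums of $\cA$ and the total $|\cA|$ are within $(|\cA|Q)^{1/2}$ of $\mu s_{k,j}$ and $\mu S$ respectively. Since $s_{k,j}\le S$, this gives $\err(\cA)\le2(Q/|\cA|)^{1/2}$.

Put $\theta=2^{-15\ell}$ and $p_v=\theta^{N+1+v}$ for $v\in\an N$. Let $\tau$ be the largest power of $\beta$ not exceeding $\theta^{N+1}$. Then
\begin{equation}\label{scales}
\theta\le e^{-10\ell},\qquad \tau p_1/p_N\le\theta^2,\qquad p_1/\tau\le\theta/\beta,\qquad \tau p_N\ge e^{-140n\ell}\ge e^{-\Lambda}/\theta.
\end{equation}

Let $m\le n^6$ and $S\ge1$. We say that $\s_1,\ldots,\s_d$ \emph{carry the counter} if there exist a set $E$ of positions, numbers $h_\bi$ for $\bi\in E$, and linear forms $x_1,\ldots,x_N$ on $\bL$ with the four properties below. Here $x_0=0$, and $\xi_\bi$ denotes the form $\delta\mapsto\delta_\bi$ for $\bi\in E$.
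\begin{enumerate}
\item[(a)] The forms $x_v$, $v\in\an N$, and $\xi_\bi$, $\bi\in E$, are coordinates on $\bL$, and $x_v(\1)=0$. Every entry of $\delta$ is a combination of these coordinates whose coefficients have absolute sum $O(1)$.
\item[(b)] For each ordered pair of distinct nodes $u,v$ there is a position $[u,v]$ at which the entry of $\delta$ is $x_u-x_v$ plus a combination of the $\xi_\bi$.
\item[(c)] $s=\sum_{v\in\an N}\sigma_vp_vx_v+\sum_{\bi\in E}\pi_\bi\xi_\bi$ for some real numbers $\pi_\bi$.
\item[(d)] $p_N\le h_\bi\le n^{O(1)}$, $|\pi_\bi|\le n^{O(1)}h_\bi$, and $\sum\pi_\bi^2/h_\bi=S+O(\theta)$. The tensor $\cH$ with entries $h_\bi$ on $E$ and $0$ elsewhere has $|\cH|\ge1$ and $\err(\cH)>1/8$.
\end{enumerate}
By (a), the positions $[u,v]$ are distinct and lie outside $E$.

\begin{lemma}\label{transfer}
If $\s_1,\ldots,\s_d$ carry the counter, then there is a positive tensor $\cB$, with rational entries of $O(n^5)$ bits, such that the following holds for both (P0) and (P1). For $j<T$ the Armijo rule at $\cA_j$ selects the step length $\tau t_j$, and $\err(\cA_j)>1/10$ for all $j\le T$.
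\end{lemma}

\begin{proof}
\emph{The tensor.} Put $b_\bi=h_\bi$ on $E$. Each weight $w$ of a node $v$ is a multiple of some $e^{x_i-x_k}$, and different weights correspond to different ordered pairs $(i,k)$. At the position $[i,k]$ put $\tau p_vw$, evaluated at the gap vector $\hat g^0$. At all remaining positions put $e^{-Kn\Lambda}$, where $K$ is a large constant. The logarithms of these numbers are $O(n^5)$ in absolute value. Finally, change each logarithm by at most $e^{-4\ell}$ so that the entries become rational numbers of $O(n^5)$ bits.

To a scaling $\cA=[b_\bi e^{\delta_\bi}]$ we attach the gap vector $g$ given by
\[
g_v=\hat g_v^0+\sigma_v(x_{v'}(\delta)-x_v(\delta)).
\]
Call $\cA$ \emph{$j$-good} if $\|g-\hat g^j\|_\infty\le2^{-n^2}$ and $|\delta_\bi|\le je^{-7\ell}$ on $E$. Suppose this holds with $j\le T$. Then $|x_v(\delta)|\le N\Lambda$ and $|\xi_\bi(\delta)|\le e^{-4\ell}$. So (a), (b) and a suitable choice of $K$ give
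\begin{equation}\label{entries}
\begin{aligned}
a_\bi&=h_\bi(1+O(e^{-4\ell}))&&\text{on }E,\\
a_\bi&=\tau p_vw(g_v,z_v)(1+O(e^{-4\ell}))&&\text{at the position of a weight $w$ of $v$},\\
a_\bi&\le e^{-\Lambda}&&\text{elsewhere}.
\end{aligned}
\end{equation}
By Lemma \ref{ideal} and (\ref{scales}), all entries outside $E$ are $O(\tau p_1e^{3\ell})$. Hence (d) and (\ref{Qerr}) yield
\begin{equation}\label{good}
\err(\cA)>1/10,\qquad 1/2\le|\cA|\le n^{O(1)},\qquad Q\ge1/800.
\end{equation}

The scaling $\cA_0$ is $0$-good. Let $j<T$. Assume that $\cA=\cA_j$ is $j$-good and that the gap vectors of the iterates satisfy (\ref{pseudo}) in all earlier steps. It suffices to show that the next step has length $\tau t_j$, satisfies (\ref{pseudo}), and leads to a $(j+1)$-good scaling.

\emph{The Newton direction.} Put
\[
\dot x_v=\tau x_v(Z),\qquad X=\max_v|\dot x_v|,\qquad Y=\tau\max_{\bi\in E}|Z_\bi|.
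\]
By (a), $\tau|Z_\bi|=O(X+Y)$ at every position. We apply (\ref{Z}) to the basis of $\bL$ dual to the coordinates in (a). The members of this basis have entries $O(1)$.

The member dual to $x_v$ vanishes on $E$ and at the positions of the weights of smaller nodes. The entries of $\cA$ at the weights of larger nodes, and those in the last line of (\ref{entries}), are $O(\tau p_v\theta e^{3\ell})$. So after division by $p_v$ the equation reads
\begin{multline*}
(w_1+w_2)(\dot x_v-\dot x_{v'})+(w_3+w_4)(\dot x_v-\dot x_{v''})\\
=\sigma_v+O\big(We^{-4\ell}X+WY+m^d\theta e^{3\ell}(X+Y)\big),
\end{multline*}
where the weights are those of $v$. Since $W\ge e^{-\ell}$, we obtain
\begin{equation}\label{xeq}
\dot x_v=\frac{\sigma_v+(w_1+w_2)\dot x_{v'}+(w_3+w_4)\dot x_{v''}}W+O(e^{-4\ell}X+Y).
\end{equation}
The member dual to $\xi_\bi$ equals $1$ at $\bi$ and vanishes on the rest of $E$. It gives
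\begin{equation}\label{xieq}
a_\bi Z_\bi=\pi_\bi+O\big(m^dp_1e^{3\ell}(X+Y)\big),\qquad\bi\in E.
\end{equation}
As $v',v''<v$ and $\dot x_0=0$, induction on $v$ in (\ref{xeq}) shows that $X\le Ne^\ell+O(N)(e^{-4\ell}X+Y)$. From (\ref{xieq}), (d) and (\ref{scales}) we get $Y\le\tau n^{O(1)}+O(m^d\theta^2e^{3\ell})(X+Y)$, and so $Y\le\theta(1+X)$. Together these inequalities give
\begin{equation}\label{XY}
X\le e^{2\ell},\qquad Y\le2e^{-8\ell}.
\end{equation}
Using (c), (d), (\ref{scales}) and (\ref{xieq}), we find
\[
s(Z)=\sum_v\frac{\sigma_vp_v}\tau\dot x_v+\sum_{\bi\in E}\pi_\bi Z_\bi
=\sum_{\bi\in E}\frac{\pi_\bi^2}{a_\bi}+O(e^{-4\ell})=S(1+O(e^{-4\ell})).
\]
Note that $s(Z)=\sum a_\bi Z_\bi^2$ and $S=s(\1)=\sum\pi_\bi\le n^{O(1)}$. Hence for both problems
\begin{equation}\label{muQ}
\mu=1+O(e^{-4\ell}),\qquad Q\le2\mu^2s(Z)+2|\cA|\le n^{O(1)}.
\end{equation}

\emph{The step $t=\tau t_j$ is accepted.} This number is a power of $\beta$, and $\tau e^{-\ell/4}\le t\le\tau$. Let $\cA^+=[a_\bi e^{t\Delta_\bi}]$, with gaps $g^+$ and openings $z^+$. The step changes $x_v$ by $t_j\mu\dot x_v$. By (\ref{xeq}), (\ref{XY}) and (\ref{muQ}),
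\[
g_v^+-g_v=t_j\mu\sigma_v(\dot x_{v'}-\dot x_v)=\frac{(w_3+w_4)(z_v^+-z_v)-t_j}W+O(e^{-2\ell}).
\]
The error term is less than $\kappa$, so (\ref{pseudo}) holds for this step. On $E$ we have $|t\Delta_\bi|\le\tau+2Y\le e^{-7\ell}$. By Lemma \ref{stable}, $\cA^+$ is $(j+1)$-good.

Since $\psi(u)\le u^2$ for $|u|\le1$, the positions in $E$ contribute at most $t^2Q$ to the left side of (\ref{armijo}). Any other position contributes at most $a_\bi^++a_\bi|t\Delta_\bi|=O(\tau p_1e^{5\ell})$. As $\tau,p_1\le\theta$, it follows that
\begin{equation}\label{accept}
\sum a_\bi\psi(t\Delta_\bi)\le te^{-3\ell}.
\end{equation}
By (\ref{good}), the Armijo condition holds.

\emph{Longer steps are rejected.} Let $t/\beta\le t'\le1$, and let $\bi$ be the position of the weight $w_1$ of the node $u_j$. The ideal gap of this node drops from $P$ to $q$. So (\ref{entries}), applied to $\cA$ and $\cA^+$, gives $t\Delta_\bi\ge P-q-1\ge\Lambda/2$ and $a_\bi^+\ge\tau p_Ne^{-\ell}$. Since $(1/\beta-1)\Lambda/2\ge150n\ell$, we have
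\[
a_\bi e^{t'\Delta_\bi}\ge\tau p_Ne^{-\ell}e^{150n\ell}\ge e^\ell.
\]
Now $\psi\ge0$, and $\psi(u)\ge e^u/2$ for $u\ge2$. Therefore
\begin{equation}\label{reject}
\sum a_\bi\psi(t'\Delta_\bi)\ge e^\ell/2.
\end{equation}
By (\ref{muQ}) this exceeds $Q$, so $t'$ violates (\ref{armijo}). Thus $\cA_{j+1}=\cA^+$, which completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{mat}}]
Let $m=4n+2$, and index the rows and the columns by $0,1,\ldots,N,*$. For $v\in\an N$ prescribe
\[
\begin{aligned}
s_{1,0}&=3-\textstyle\sum_{u\in\an N}\sigma_up_u,&\quad s_{1,v}&=(2+\sigma_v)p_v,&\quad s_{1,*}&=2,\\
s_{2,0}&=4,& s_{2,v}&=2p_v,& s_{2,*}&=1.
\end{aligned}
\]
Both totals equal $S=5+2\sum p_v$. Let $E$ consist of $(0,*)$, $(*,0)$ and the positions $(v,v)$, $0\le v\le N$. Put $x_v=\delta_{v0}-\delta_{00}$. For all nodes $u,v$ and every column $j$,
\[
\delta_{uv}=x_u-x_v+\xi_{vv},\qquad\delta_{u*}=x_u+\xi_{0*},\qquad\delta_{*j}=\delta_{0j}+\xi_{*0}-\xi_{00}.
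\]
As $N+|E|=2m-1=\dim\bL$, this proves (a) and (b). Property (c) holds with $\pi_{00}=\pi_{*0}=2$, $\pi_{0*}=1$ and $\pi_{vv}=2p_v$. Take $h_{00}=h_{*0}=h_{0*}=9/5$ and $h_{vv}=2p_v$. Then $\sum\pi_\bi^2/h_\bi=S$. The column $*$ holds the fraction $1/3+o(1)$ of $|\cH|$, while the prescribed fraction is $1/5+o(1)$. So (d) holds. Since $T\ge2^{m/4}$, Lemma \ref{transfer} proves \emph{1}.

For \emph{2} we combine a spectral gap of $\cA^*$ with a bound on the distance to $\cA^*$. This is a known approach, see \cite{GQYU,He}, and we give a direct argument for our sums.

We claim that each column $j$ is joined to column $0$ by a path, in the bipartite graph of rows and columns, along which all entries of $\cA^*$ are at least $s_{2,j}/(10m^2)$. Otherwise let $I$ and $J$ be the sets of rows and columns reachable from $j$ along such entries. Then $0\notin J$, and the number $\omega=\sum_{i\in I}s_{1,i}-\sum_{k\in J}s_{2,k}$ satisfies $|\omega|\le s_{2,j}/10\le2/5$. If $I\cup J$ contains $0$ or $*$, then $\omega$ is within $o(1)$ of a nonzero integer, which is impossible. If not, let $v\le j$ be the least element of $I\cup J$. It contributes $(2+\sigma_v)p_v$, $-2p_v$ or $\sigma_vp_v$ to $\omega$, and the larger elements contribute at most $p_v/2$ in absolute value. So $|\omega|\ge p_v/2\ge s_{2,j}/4$, again a contradiction. This proves the claim.

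Write a Sinkhorn iterate as $[a_{ij}^*e^{\delta_{ij}}]$, where $\delta_{ij}=y_i+y_j'$ and $y_0'=0$. Then $y_j'$ is an alternating sum of at most $2m$ entries of $\delta$ along the above path. The Cauchy--Schwarz inequality gives
\begin{equation}\label{poincare}
\sum_js_{2,j}(y_j')^2\le20m^4\sum_{i,j}a_{ij}^*\delta_{ij}^2.
\end{equation}
At the start $s_{2,j}=e^{-y_j'}\sum_ib_{ij}e^{-y_i}$, so
\[
\max_jy_j'-\min_jy_j'\le R:=\log\frac{\max b_{ij}}{\min b_{ij}}+\log\frac{\max s_{2,j}}{\min s_{2,j}}=O(m^5).
\]
A row normalization replaces each $e^{-y_i}$ by a weighted mean of the $e^{y_j'}$, and a column normalization acts symmetrically. So this bound persists, and after each row normalization $|y_j'|\le R$ and $|\delta_{ij}|\le R$.

Consider such an iterate, and let $\lambda_js_{2,j}$ be its column sums. Put
\[
\Psi=\sum a_{ij}^*\psi(\delta_{ij}),\qquad G=\sum a_{ij}^*(e^{\delta_{ij}}-1)\delta_{ij}=\sum_js_{2,j}(\lambda_j-1)y_j'.
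\]
The next column normalization lowers $\Psi$ by $\Gamma=\sum_js_{2,j}(\lambda_j-1-\log\lambda_j)$, and a row normalization does not raise it. Since $(e^u-1)u\ge\max\{\psi(u),u^2/(1+|u|)\}$, we have $\Psi\le G$ and $\sum a_{ij}^*\delta_{ij}^2\le(1+R)G$. Moreover, $4(\lambda-1-\log\lambda)$ is at least $(\lambda-1)^2$ for $\lambda\le2$, and at least $\lambda-1$ for $\lambda\ge2$. Splitting the last sum for $G$ accordingly and using (\ref{poincare}), we obtain
\[
G\le2\big(20m^4(1+R)\,G\,\Gamma\big)^{1/2}+4R\Gamma.
\]
Thus $\Psi\le G=O(m^9\Gamma)$, and each iteration multiplies $\Psi$ by at most $1-\Omega(m^{-9})$. After the first row normalization $\Psi=-\sum a_{ij}^*\delta_{ij}\le SR$. All entries of that iterate are at least $e^{-O(m^5)}$, and hence so are those of $\cA^*$. After $O(m^9(m^5+\log(1/\varepsilon)))$ iterations we therefore have $\psi(\delta_{ij})\le\varepsilon^2/3$, and so $|\delta_{ij}|\le\varepsilon$, for all $i,j$.
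\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ten}}]
We produce the small numbers $p_v$ from uniform slice sums by repeated halving. Exponentially small quantities are obtained from $3$-mode patterns in a similar way in \cite{FR}, following Kravtsov.

Write $p_v=2^{-\nu_v}$, where $\nu_v=15\ell(N+1+v)$. Given $m$, take the largest $n$ with $1+\sum_v(2\nu_v+3)\le m$. Then $n=\Theta(m^{1/5})$. In each mode choose a \emph{base} index. For $v\in\an N$, $0\le j\le\nu_v$ and $0\le i\le5$, reserve an index $(v,j,i)$ in mode $1+(i\bmod3)$. Reserve also an index $(v,*)$ in mode $1$. Call the remaining non-base indices \emph{spare}.

Identify a position with the set $F$ of its non-base indices. For a non-base index $\iota$ put $\zeta_\iota=\delta_{\{\iota\}}-\delta_\emptyset$. Then $\delta_F=\delta_\emptyset+\sum_{\iota\in F}\zeta_\iota$ for $\delta\in\bL$. Let $x_v=\zeta_{(v,0,0)}$, and let $E$ consist of the following positions:
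\begin{itemize}
\item $\emptyset$, and $\{\iota\}$ for each spare index $\iota$;
\item $\{(v,j,i),(v,j,i+1)\}$ for $0\le i\le4$;
\item $\{(v,j,0),(v,j+1,1),(v,j+1,5)\}$ for $j<\nu_v$;
\item $\{(v,*),(v,\nu_v,1)\}$ if $\sigma_v=1$, and $\{(v,*),(v,\nu_v,2)\}$ if $\sigma_v=-1$.
\end{itemize}
Write $\equiv$ for equality up to a combination of the $\xi_F$ whose coefficients have absolute sum $O(1)$. The four items give, in order,
\[
\zeta_\iota\equiv0,\quad\zeta_{(v,j,i)}\equiv(-1)^i\zeta_{(v,j,0)},\quad\zeta_{(v,j+1,0)}\equiv\tfrac12\zeta_{(v,j,0)},\quad\zeta_{(v,*)}\equiv\sigma_v\zeta_{(v,\nu_v,0)}.
\]
When the third relation is iterated, the error coefficients are bounded by a geometric series. Hence
\begin{equation}\label{zeta}
\zeta_{(v,j,i)}\equiv(-1)^i2^{-j}x_v,\qquad\zeta_{(v,*)}\equiv\sigma_vp_vx_v.
\end{equation}
Each $v$ accounts for $6(\nu_v+1)+1$ indices and $6(\nu_v+1)$ members of $E$. So $N+|E|=d(m-1)+1=\dim\bL$, and (a) follows. For (b) take $[u,v]=\{(u,0,0),(v,0,1)\}$, omitting the index of the node $0$ if it occurs.

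Since all slice sums are $1$, we have $S=m$ and $s=m\xi_\emptyset+\sum_\iota\zeta_\iota$. By (\ref{zeta}), the multiples of $x_v$ coming from the six indices $(v,j,\cdot)$ cancel. So (c) holds, with $\pi_F=O(m)$ and $\sum\pi_F=s(\1)=m$.

Let all $h_F$ equal $h=\sum\pi_F^2/m$. Then $\sum\pi_F^2/h=S$ and $h\le n^{O(1)}$, while $h\ge m/|E|\ge1/d$ by the Cauchy--Schwarz inequality. In particular $|\cH|\ge m$. A non-base index of mode $3$ lies in at most two members of $E$, except that $(v,\nu_v,2)$ may lie in three. So the base slice of mode $3$ holds at least the fraction $1-(2m+N)/|E|\ge1/4$ of $|\cH|$. The prescribed fraction is $1/m$. This proves (d), and Lemma \ref{transfer} gives the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{upper}}]
Write $Z_{ij}=y_i-y_j'$. For real $\lambda$ define $\chi^\lambda\in\bL$ by $\chi_{ij}^\lambda=1_{y_i>\lambda}-1_{y_j'>\lambda}$. Then $Z=\int\chi^\lambda\,d\lambda$, and every nonzero entry of $\chi^\lambda$ has the sign of the corresponding entry of $Z$. By (\ref{Z}), the integer $s(\chi^\lambda)$ is positive whenever $\chi^\lambda\ne0$. Integration gives $s(Z)\ge\max|Z_{ij}|$, so $|\Delta_{ij}|\le S+1$ by (\ref{dir}).

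Hence (\ref{armijo}) holds for all $t\le\min\{1-c,1/(S+1)\}$, and the accepted step is $\Omega(1/S)$. By (\ref{Qerr}), as long as the error exceeds $\varepsilon$, each step multiplies $f$ by at most $1-\Omega(\varepsilon^2/S)$. On the other hand, if $s(\delta)=0$ then Jensen's inequality gives
\[
f(\delta)\ge\min b_\bi\cdot\sum_{i,j}\frac{s_{1,i}s_{2,j}}{S^2}e^{\delta_{ij}}\ge\min b_\bi.
\]
Since $f(0)=|\cB|$, the bound follows.
\end{proof}

\section{Remarks}

The lower bounds hold on open sets of inputs. The proof of Lemma \ref{transfer} allows any change of at most $e^{-4\ell}$ in the logarithms of the unrounded entries.

The acceptance test enters the proof only through (\ref{accept}) and (\ref{reject}). So the lower bounds also hold for (P1) if one backtracks until the Euclidean norm of the residual in the slice sums has shrunk by the factor $1-ct$. Indeed, the new residual is $1-t$ times the old one plus the vector of slice sums of $[a_\bi\psi(t\Delta_\bi)]$. By (\ref{good}), the norm of the old residual lies between $n^{-O(1)}$ and $n^{O(1)}$.

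Our examples depend on $\beta$, and their entries range over many orders of magnitude, so they say nothing about typical data. They do not cover exact or Wolfe line searches, regularized Hessians, or Newton steps mixed with Sinkhorn steps. Some variant of Newton's method may thus well outperform Sinkhorn's algorithm, as expected in \cite{Fri}. Theorem \ref{mat} shows that the Armijo rule alone does not give such a variant in the worst case, even for positive matrices.

We have not optimized the exponent $1/5$ in Theorem \ref{ten}, and we do not know whether it can be replaced by $1$.

\end{document}
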